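\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tool}{\texttt{DynaBO}\xspace}

\title{A Short Proof of Almost Sure Convergence for\\
Bayesian Optimization with Dynamic Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\tool is a Bayesian optimization method that multiplies the acquisition
function by a sum of fading user priors. Its main theorem states that, with
the upper confidence bound (UCB), simple regret tends to zero almost surely.
The existing proof goes through the cumulative regret theorem for GP-UCB,
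which needs confidence bounds that hold in all rounds at once. We give a
self-contained proof that needs them at only two points, and only along a
subsequence of rounds. For a sample of a Gaussian process, its tools are a
determinant identity, Chebyshev's inequality, and Fatou's lemma. For a
function in a reproducing kernel Hilbert space, one second-moment computation
is added. The proof uses no regret theorem, discretization, or exponential
concentration inequality.
\end{abstract}

\section{Introduction}

Bayesian optimization (BO) can be steered by a user's beliefs about where
good hyperparameters lie. \citet{fehring} introduce \tool, which accepts such
beliefs during a run. Their main theorem says that finitely many priors,
however misleading, cannot prevent convergence to the optimal value.

Their proof bounds the acquisition function uniformly and deduces that \tool
maximizes the UCB up to a vanishing error. It then invokes the regret bound
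of \citet{srinivas} in a form that allows such errors. Most of the work lies
in this last step. Moreover, the regret bound holds with probability
$1-\delta$, where $\delta$ is an input of the algorithm, so it does not by
itself give probability one.

We observe that the best value found so far never decreases. It therefore
suffices to find a subsequence of good rounds, and the confidence bound may
fail infinitely often. Fatou's lemma supplies this subsequence as soon as the
failure probabilities tend to zero, at any speed. It also suffices to compare
the algorithm with one fixed configuration at a time, so no confidence bound
has to be uniform over the domain.

\noindent\textbf{Contributions.}\quad
(i)~We prove the convergence theorem directly, with probability one.
(ii)~The proof needs only one of the two regularity hypotheses of the
original statement, and either will do.
(iii)~As a supplement, we show that a growth condition used tacitly in the
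original proof holds for every Gaussian process with continuous paths under
the usual logarithmic schedule.

\section{Hyperparameter Optimization}

We maximize a utility $f$ over a compact configuration space
$\Lambda\subset\mathbb{R}^d$. Round $t$ queries $\lambda_t$ and returns
$y_t=f(\lambda_t)+\varepsilon_t$. The history $\cF_t$ is generated by a
random seed and $y_1,\dots,y_{t-1}$, and $\lambda_t$ is $\cF_t$-measurable.

\paragraph{Bayesian Optimization}
The surrogate is a Gaussian process (GP) with mean $m$, kernel $k$, and noise
parameter $\rho\ge0$, where $\bar k:=\sup_\lambda k(\lambda,\lambda)<\infty$.
Let $K_T=(k(\lambda_s,\lambda_t))_{s,t\le T}$ and
$\mathbf{k}_t(\lambda)=(k(\lambda_s,\lambda))_{s<t}$. Before round $t$, the
surrogate has mean and variance
\begin{align*}
\mu_t(\lambda)&=m(\lambda)+\mathbf{k}_t(\lambda)^\top
   (K_{t-1}+\rho I)^{-1}\bigl(y_s-m(\lambda_s)\bigr)_{s<t},\\
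\sigma_t(\lambda)^2&=k(\lambda,\lambda)-\mathbf{k}_t(\lambda)^\top
   (K_{t-1}+\rho I)^{-1}\mathbf{k}_t(\lambda),
\end{align*}
with a pseudo-inverse if $\rho=0$. Given an exploration schedule
$\kappa_t>0$, the UCB is $\alpha_t:=\mu_t+\kappa_t\sigma_t$. The maximum
information gain is
\[
\gamma_T:=\sup_{\lambda_1,\dots,\lambda_T\in\Lambda}
   \tfrac12\log\det(I+K_T/r),
\]
where $r:=\rho$ if $\rho>0$, and $r:=1$ if $\rho=0$.

\section{Related Work}

The closest work falls into three groups: (1)~regret bounds for GP-UCB,
(2)~analyses of weighted acquisition functions, and (3)~almost sure
convergence results.

\textbf{Regret Bounds}\quad
\citet{srinivas} treat GP samples by Gaussian tail bounds and a union bound
over all rounds. On a continuous domain they add growing grids and a tail
assumption on the derivatives of $f$. They treat functions in the reproducing
kernel Hilbert space (RKHS) $\cH_k$ by Freedman's martingale inequality. We
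reuse, and reprove, two elementary parts of their analysis: the optimism
comparison and the bound on summed variances (their Lemmas 5.2--5.4).
Checking confidence at the queried point is also their idea (Lemma 5.5).
\citet{russo} and \citet{takeno} bound regret in expectation, and
\citet{mandl} use a separate confidence event in each round. On continuous
domains, the latter two still use grids.

\textbf{Weighted Acquisition Functions}\quad
Fading prior weights are due to \citet{hvarfner}, who analyze expected
improvement by comparing the largest and smallest weight. \citet{kim} bound
the regret of GP-UCB when the acquisition function is maximized up to a
factor, and \citet{giroux} analyze prior-weighted GP-UCB on finite domains.
We handle the weights by the same kind of multiplicative comparison. Both UCB
analyses, however, rest on a confidence event that covers all rounds.

\textbf{Almost Sure Convergence}\quad
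\citet{bect} use supermartingales to prove consistency of expected
improvement and the knowledge gradient for GPs with continuous paths.
\citet{wang} proves that unweighted GP-UCB has vanishing average regret
almost surely for Mat\'ern kernels, even with estimated parameters. That
stronger conclusion takes a much longer argument.

Our contribution is the passage through a fixed comparison point and a
subsequence of rounds, which removes the need for simultaneous confidence
bounds. We know of no earlier UCB convergence proof along these lines.

\section{Dynamic Priors in Bayesian Optimization}

A user supplies priors $\pi^{(1)},\dots,\pi^{(M)}$ at times
$t^{(1)}<\dots<t^{(M)}$. For a constant $\beta>0$ and all $t>t^{(M)}$, \tool
selects
\begin{equation}\label{eq:rule}
\lambda_t\in\operatorname*{arg\,max}_{\lambda\in\Lambda}
   P_t(\lambda)\,\alpha_t(\lambda),
\qquad
P_t(\lambda):=\sum_{j=1}^M\pi^{(j)}(\lambda)^{\beta/(t-t^{(j)})}.
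\end{equation}
We allow the earlier queries to be arbitrary. The priors, their times, and
their number may depend on the history, so the analysis also covers the
priors accepted by a rejection safeguard.

\section{Theoretical Analysis}

Appendix~\ref{app:proofs} contains the formal assumptions and all proofs. In
brief, $f$ is a GP sample with continuous paths or a function of bounded RKHS
norm (A1), and the priors are finitely many, continuous, and positive (A2).
\citet{fehring} leave the noise and the schedule to \citet{srinivas}. We
spell them out in A1 and in a schedule assumption~S. These cover each of the
three settings of \citet{srinivas} whenever its regret bound is sublinear, as
the original proof requires.

\subsection{Almost Sure Convergence}

\begin{theorem}[Almost Sure Convergence; Theorem 5.1 of Fehring et al.]
\label{thm:main}
Assume A1, A2, and S, and let $\lambda^*$ maximize $f$. Then the
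queries~\eqref{eq:rule} satisfy
\[
\lim_{T\to\infty}\min_{t\le T}\bigl(f(\lambda^*)-f(\lambda_t)\bigr)=0
\qquad\text{almost surely.}
\]
\end{theorem}

Table~\ref{tab:compare} compares the two proofs.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
 & Original proof, with the bound it cites & Present proof\\
\midrule
Confidence in time & all rounds at once & a subsequence\\
Confidence in space & growing grids, or all of $\Lambda$ & two points\\
GP sample & Gaussian and derivative tails, union bounds
          & Chebyshev's inequality\\
RKHS function & Freedman's inequality & Markov's inequality\\
Priors & bound on $\sup|\alpha_t|$, summed errors & $P_t\to M$\\
\bottomrule
\end{tabular}
\caption{Where the proofs differ. Both use the optimism comparison and the
bound on summed variances.}
\label{tab:compare}
\end{table}

\subsection{Robustness to Misleading Priors}

The robustness statement of \citet{fehring} follows at once.

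\begin{corollary}[Robustness]\label{cor:robust}
Under A1, A2, and S, the difference between the simple regrets of \tool and
of unweighted GP-UCB tends to zero almost surely.
\end{corollary}

\subsection{Convergence with Logarithmic Schedules}

Assumption S contains the growth condition $\kappa_T^2\gamma_T=o(T)$, which
the original proof uses without verification. The next result is not needed
for Theorem~\ref{thm:main}. It shows that, for GP samples and the usual
schedules, the condition puts no further restriction on the kernel.

\begin{proposition}[Logarithmic Schedules]\label{prop:log}
If $\mathrm{GP}(m,k)$ has continuous paths on $\Lambda$, then
$\gamma_T=o(T/\log T)$. Hence, for GP samples, Theorem~\ref{thm:main} applies
to every deterministic schedule $\kappa_t\uparrow\infty$ with
$\kappa_t=O(\sqrt{\log t})$.
\end{proposition}

\section{Conclusion}

The convergence of \tool does not require a regret theorem. For each fixed
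configuration, there are infinitely many rounds in which the UCB is
optimistic at that configuration and nearly exact at the query. Comparing the
two acquisition values in those rounds proves the result.

\section{Limitations and Future Work}

Like the original theorem, ours concerns a fixed kernel and gives no rate.
For an RKHS function observed with noise, we cover the schedule of
\citet{srinivas} but make no claim about logarithmic schedules. We do not
treat the separate finite-horizon theorem of \citet{fehring} on informative
priors.

\begin{thebibliography}{99}\small

\bibitem[Bect et~al.(2019)]{bect}
J.~Bect, F.~Bachoc, and D.~Ginsbourger.
A supermartingale approach to Gaussian process based sequential design of
experiments. \emph{Bernoulli}, 25(4A):2883--2919, 2019.

\bibitem[Dani et~al.(2008)]{dani}
V.~Dani, T.~Hayes, and S.~Kakade.
Stochastic linear optimization under bandit feedback. \emph{COLT}, 2008.

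\bibitem[Fehring et~al.(2025)]{fehring}
L.~Fehring, M.~Wever, M.~Splieth\"over, L.~Hennig, H.~Wachsmuth, and
M.~Lindauer. Dynamic priors in Bayesian optimization for hyperparameter
optimization. arXiv:2511.02570, 2025.

\bibitem[Giroux et~al.(2026)]{giroux}
J.-S.~Giroux, R.~Guay Hottin, and M.~Bonizzato.
HapBO: Harnessed $\alpha$-$\pi$ Bayesian optimization via expert natural
language priors. arXiv:2611.25100, 2026.

\bibitem[Hvarfner et~al.(2022)]{hvarfner}
C.~Hvarfner, D.~Stoll, A.~Souza, M.~Lindauer, F.~Hutter, and L.~Nardi.
$\pi$BO: Augmenting acquisition functions with user beliefs for Bayesian
optimization. \emph{ICLR}, 2022.

\bibitem[Kim et~al.(2025)]{kim}
H.~Kim, C.~Liu, and Y.~Chen.
Bayesian optimization with inexact acquisition: Is random grid search
sufficient? \emph{UAI}, 2025. arXiv:2506.11831.

\bibitem[Lai and Wei(1982)]{lai}
T.~L.~Lai and C.~Z.~Wei.
Least squares estimates in stochastic regression models with applications to
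identification and control of dynamic systems.
\emph{Annals of Statistics}, 10(1):154--166, 1982.

\bibitem[Ledoux and Talagrand(1991)]{ledoux}
M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}.
Springer, 1991.

\bibitem[Mandl and Kekkonen(2026)]{mandl}
M.~Mandl and H.~Kekkonen.
Sharper regret bounds for time-varying Gaussian process bandits with constant
exploration. arXiv:2608.18863, 2026.

\bibitem[Russo and Van~Roy(2014)]{russo}
D.~Russo and B.~Van~Roy. Learning to optimize via posterior sampling.
\emph{Mathematics of Operations Research}, 39(4):1221--1243, 2014.

\bibitem[Srinivas et~al.(2012)]{srinivas}
N.~Srinivas, A.~Krause, S.~Kakade, and M.~Seeger.
Information-theoretic regret bounds for Gaussian process optimization in the
bandit setting. \emph{IEEE Transactions on Information Theory},
58(5):3250--3265, 2012. Numbering as in arXiv:0912.3995.

\bibitem[Takeno et~al.(2023)]{takeno}
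S.~Takeno, Y.~Inatsu, and M.~Karasuyama.
Randomized Gaussian process upper confidence bound with tighter Bayesian
regret bounds. \emph{ICML}, 2023.

\bibitem[Vakili et~al.(2021)]{vakili}
S.~Vakili, K.~Khezeli, and V.~Picheny.
On information gain and regret bounds in Gaussian process bandits.
\emph{AISTATS}, 2021.

\bibitem[Wang(2026)]{wang}
H.~Wang. Convergence rates of GP-UCB with estimated covariance parameters.
arXiv:2612.01049, 2026.

\end{thebibliography}

\appendix

\section{Theoretical Guarantees}\label{app:proofs}

\noindent\textbf{A1 - Objective and Noise:} One of the following holds.
\begin{itemize}
\item[(G)] $f\sim\mathrm{GP}(m,k)$ has continuous paths and
$\varepsilon_t\sim N(0,\rho)$. The seed, $f$, and all $\varepsilon_t$ are
independent.
\item[(R)] $f$ is deterministic with $\|f-m\|_{\cH_k}\le B$. For a constant
$c$, the noise satisfies $\E[\varepsilon_t\mid\cF_t]=0$ and
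$\E[\varepsilon_t^2\mid\cF_t]\le c\rho$.
\end{itemize}

\noindent\textbf{A2 - Priors:} $1\le M<\infty$, and each
$\pi^{(j)}:\Lambda\to(0,1]$ is continuous.

\medskip
\noindent\textbf{S - Schedule:} The sequence $\kappa_t$ is deterministic and
nondecreasing, $\kappa_t\to\infty$, and $\kappa_T^2\gamma_T=o(T)$. In case
(R) with $\rho>0$, also $\gamma_t=o(\kappa_t^2)$.

\paragraph{Relation to the Original Assumptions}
\citet{fehring} ask that $f$ be a GP sample \emph{and} have RKHS norm at most
$B$. Read literally, this forces $k\equiv0$, since a bounded Gaussian
variable is constant. We therefore treat each hypothesis separately. Their
Assumption A3 on fading priors follows from A2, and we do not need their
normalization $f>0$.

Theorems 1 and 2 of \citet{srinivas} concern special cases of (G), with
$\kappa_t^2$ of order $\log t$. Their Theorem 3 concerns a special case of
(R), with $\kappa_t^2=2B^2+300\gamma_t\log^3(t/\delta)$. In all three, the
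regret bound has order $\sqrt{T\kappa_T^2\gamma_T}$. The original proof needs
this bound to be $o(T)$, and for these schedules that is exactly~S.
Appendix~\ref{app:examples} shows that some condition on the schedule is
unavoidable.

\subsection{Theorem - Almost Sure Convergence}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $x\in\Lambda$. Put $F:=\sup_t f(\lambda_t)$ and
$w_t:=\kappa_t\sigma_t(\lambda_t)$. Let $E_t$ be the event that
$|f-\mu_t|>\kappa_t\sigma_t$ at $x$ or at $\lambda_t$. We show that
$f(x)\le F$ almost surely.

\medskip\noindent\emph{Step 1: $w_t$ is small on average.}
For $\rho>0$, taking successive Schur complements gives
$\det(I+K_T/\rho)=\prod_{t\le T}(1+\sigma_t(\lambda_t)^2/\rho)$. Since
$u\le(\rho+\bar k)\log(1+u/\rho)$ for $0\le u\le\bar k$,
\begin{equation}\label{eq:sum}
\sum_{t\le T}\sigma_t(\lambda_t)^2\le C\gamma_T,
\qquad C:=2(r+\bar k).
\end{equation}
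This also holds for $\rho=0$, where the variances are at most those for
$\rho=1$. By S,
$\frac1T\sum_{t\le T}\E w_t^2\le C\kappa_T^2\gamma_T/T\to0$.

\medskip\noindent\emph{Step 2: $\PP(E_t)\to0$.}
In case (G), the conditional law of $f$ given $\cF_t$ is Gaussian with mean
$\mu_t$ and variance $\sigma_t^2$. This follows by induction: given $\cF_t$,
the point $\lambda_t$ is fixed and $y_t$ is one more Gaussian observation.
Chebyshev's inequality at $x$ and at $\lambda_t$, conditionally on $\cF_t$,
gives $\PP(E_t)\le2/\kappa_t^2\to0$. Case (R) is Lemma~\ref{lem:rkhs} below.

\medskip\noindent\emph{Step 3: Comparison along a subsequence.}
Let $Z_t:=\mathbf{1}_{E_t}+w_t^2$. By Steps 1 and 2, the averages of $\E Z_t$
tend to zero. Fatou's lemma gives
\[
\E\liminf_{t\to\infty} Z_t\le\liminf_{t\to\infty}\E Z_t=0.
\]
So, almost surely, there is a subsequence of rounds $t>t^{(M)}$ along which
$E_t$ does not occur and $w_t\to0$. In these rounds, by~\eqref{eq:rule},
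\[
P_t(x)f(x)\;\le\;P_t(x)\alpha_t(x)\;\le\;P_t(\lambda_t)\alpha_t(\lambda_t)
\;\le\;P_t(\lambda_t)(F+2w_t).
\]
By A2 and compactness, all priors are at least some $p>0$, so
$Mp^{\beta/(t-t^{(M)})}\le P_t\le M$ on $\Lambda$. Both weights therefore
tend to $M$, and in the limit $f(x)\le F$.

\medskip
In case (R), take $x=\lambda^*$. In case (G), let $x$ range over a countable
dense subset of $\Lambda$ and use the continuity of $f$. Either way
$F=f(\lambda^*)$ almost surely, which is the claim.
\end{proof}

It remains to carry out Step 2 in case (R). The quadratic form used below is
classical \citep{lai,dani}. We need only its expectation.

\begin{lemma}\label{lem:rkhs}
Under (R) and S, $\PP(E_t)\to0$.
\end{lemma}

\begin{proof}
Write $k_\lambda:=k(\cdot,\lambda)\in\cH_k$ and $g:=f-m$. If $\rho=0$, there
is no noise. Then $\mu_t-m$ is the orthogonal projection of $g$ onto the span
of $\{k_{\lambda_s}\}_{s<t}$, and $\sigma_t(\lambda)$ is the distance from
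$k_\lambda$ to this span. Cauchy--Schwarz gives $|f-\mu_t|\le B\sigma_t$, so
$\PP(E_t)=0$ once $\kappa_t\ge B$.

If $\rho>0$, define
\[
A_t:=I+\frac1\rho\sum_{s<t}k_{\lambda_s}\otimes k_{\lambda_s},\qquad
u_t:=g-\frac1\rho\sum_{s<t}\varepsilon_sk_{\lambda_s},\qquad
Q_t:=\langle u_t,A_t^{-1}u_t\rangle.
\]
By the Woodbury identity, the surrogate formulas read
$\sigma_t(\lambda)^2=\langle k_\lambda,A_t^{-1}k_\lambda\rangle$ and
\[
A_t(\mu_t-m)=\frac1\rho\sum_{s<t}\bigl(y_s-m(\lambda_s)\bigr)k_{\lambda_s}
=A_tg-u_t.
\]
Hence $f-\mu_t=A_t^{-1}u_t$, and Cauchy--Schwarz gives
$(f-\mu_t)^2\le Q_t\sigma_t^2$ on $\Lambda$.

Now expand $Q_{t+1}$ using $u_{t+1}=u_t-\varepsilon_tk_{\lambda_t}/\rho$.
Since $u_t$, $\lambda_t$, and $A_{t+1}$ are $\cF_t$-measurable, the cross
term has conditional mean zero. Since $A_{t+1}^{-1}\preceq A_t^{-1}$,
\[
\E[Q_{t+1}\mid\cF_t]\le Q_t+\frac c\rho\,\sigma_t(\lambda_t)^2.
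\]
With $Q_1\le B^2$ and~\eqref{eq:sum}, this gives
$\E Q_t\le B^2+cC\gamma_t/\rho=o(\kappa_t^2)$. By Markov's inequality,
$\PP(E_t)\le\PP(Q_t>\kappa_t^2)\to0$.
\end{proof}

\paragraph{Choices That Depend on the Objective}
A constant added to the utility is absorbed into $m$. In case (R), this
constant and the priors may depend on $f$ in any way. In case (G), they may
be picked with knowledge of $f$ from a fixed countable family, because the
exceptional null sets can be united. This covers, for example, the least
integer shift that makes $f$ positive.

\subsection{Corollary - Robustness to Misleading Priors}

\begin{proof}[Proof of Corollary~\ref{cor:robust}]
Unweighted GP-UCB is the case $M=1$, $\pi^{(1)}\equiv1$. By
Theorem~\ref{thm:main}, both simple regrets tend to zero almost surely.
\end{proof}

\subsection{Proposition - Logarithmic Schedules}

The first part of the proof is a variant of Sudakov's necessary condition for
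path continuity \citep[Chapter~3]{ledoux}. The splitting into a low-rank part
and a remainder follows \citet{vakili}.

\begin{proof}[Proof of Proposition~\ref{prop:log}]
Almost sure convergence of jointly Gaussian variables implies $L^2$
convergence, so $m$ and $k$ are continuous. Thus $g:=f-m$ is a centered GP
with continuous paths.

Fix $a>0$. Then $q:=\PP(\|g\|_\infty\le a)>0$. Indeed, $C(\Lambda)$ is
separable, so $g$ and an independent copy $g'$ both lie in some fixed ball of
radius $a/2$ with positive probability, and $(g-g')/\sqrt2$ has the law
of~$g$.

Choose $x_1,x_2,\dots$ so that $x_n$ maximizes
$\operatorname{Var}(g(x)\mid g(x_1),\dots,g(x_{n-1}))$ over $x\in\Lambda$.
The maximal values $v_n$ are nonincreasing. A Gaussian variable of given
variance is most likely to lie in $[-a,a]$ when it is centered. Successive
conditioning therefore gives, for $\xi\sim N(0,1)$,
\[
q\le\PP\bigl(|g(x_i)|\le a\text{ for all }i\le n\bigr)
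\le\PP\bigl(\sqrt{v_n}\,|\xi|\le a\bigr)^n.
\]
If $v_n\ge a^2/\log n$, the right side is at most
$\PP(|\xi|\le\sqrt{\log n})^n=(1-n^{-1/2+o(1)})^n$, which tends to zero. So
$v_n<a^2/\log n$ for all large $n$. As $a$ was arbitrary,
$v_n=o(1/\log n)$.

Conditioning on $g(x_1),\dots,g(x_{n-1})$ splits any Gram matrix into
positive semidefinite parts, $K_T=K'+K''$, with $\operatorname{rank}K'<n$,
$\operatorname{tr}K'\le T\bar k$, and $\operatorname{tr}K''\le Tv_n$. By the
concavity of $\log\det$,
\[
\log\det(I+K_T/r)\le\log\det(I+K'/r)+\operatorname{tr}(K'')/r
\le n\log(1+T\bar k/r)+Tv_n/r.
\]
Taking $n=\lceil\sqrt T\rceil$ gives $\gamma_T=o(T/\log T)$.
\end{proof}

\section{The Need for a Condition on the Schedule}\label{app:examples}

Neither $\kappa_t\to\infty$ nor $\kappa_T^2\gamma_T=o(T)$ can be deleted
from~S. Both examples are in case (G), with the single prior
$\pi^{(1)}\equiv1$ given at time $t^{(1)}=1$.

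\paragraph{Too Little Exploration}
Let $\kappa_t\le\kappa$, $\Lambda=\{0,1\}$, $\rho=0$, and $\lambda_1=0$. Let
$f(0)$ and $f(1)$ be independent standard Gaussians. With positive
probability $\kappa<f(0)<f(1)$, and then the maximizer $1$ is never queried.

\paragraph{Too Much Exploration}
Let $\kappa_t=2\sqrt t$, $\Lambda=[-1,1]$, $\rho=1$, and $\lambda_1=1$. Let
$f(\lambda)=3-\lambda^2+\xi\lambda$ with $\xi\sim N(0,1)$. Before round $t$,
the posterior of $\xi$ has some mean $\hat\xi_t$ and variance at least $1/t$.
So $\alpha_t(\lambda)=3-\lambda^2+\hat\xi_t\lambda+b_t|\lambda|$ with
$b_t\ge2$, and $\max\{\alpha_t(u),\alpha_t(-u)\}$ is strictly increasing in
$u\in[0,1]$. Only $\pm1$ are ever queried. When $|\xi|<2$, however, the
unique maximizer is the interior point $\xi/2$.

\end{document}
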